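\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\height}{height}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\zz}{\mathfrak{z}}

\title{Mixtures of two-way change-point models\\
and determinantal rings of cylindric ladders}
\author{Claude}
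\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Aoki and Hibi, the toric ideal of a two-way change-point
model of a ladder determinantal table is generated by $2$-minors. We show
that, for every $r$, the ideal of the mixture of $r$ such distributions
with a common change point has a Gr\"obner basis of $(r+1)$-minors, and
that its quotient ring is normal and Cohen--Macaulay. The same holds for
complete tables when the subtable is an arbitrary poset ideal. The proof
rests on determinantal rings of cylindric ladders, a class which contains
the ladder, Hankel and block Hankel determinantal rings. We prove that
these rings are normal Cohen--Macaulay domains, and that they are strongly
$F$-regular over every perfect field of positive characteristic. We also
determine the symbolic powers of their defining ideals. This gives the
$F$-regularity of Hankel determinantal rings, which was left open by Conca,
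Mostafazadehfard, Singh and Varbaro (2018, {\it Adv. Math.}), and the
equations of all secant varieties of
$\PP^{m-1}\times\PP^{n-1}\times\PP^1$ embedded by $\mathcal{O}(1,1,d)$.
\end{abstract}

\section{Introduction}
A log-linear model of a contingency table is described by a toric ideal,
and the binomial generators of this ideal form a Markov basis (\cite{DS}).
For the two-way change-point model of Hirotsu (\cite{Hirotsu}) the
generators are $2$-minors of the table. This was shown for complete tables
in \cite{HTY} and \cite{OH09}. Aoki and Hibi (\cite{AH}) proved it for
ladder determinantal tables, where the subtable may be any poset ideal.

If the population consists of $r$ unobserved classes, each following the
model with its own parameters, then the toric variety is replaced by its
$r$th secant variety. Its equations, the invariants of the mixture model,
are in general much harder to find than a Markov basis. For the
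independence model they are the $(r+1)$-minors. This does not follow
formally from the case $r=1$: there are incomplete tables whose toric ideal
is generated by $2$-minors, while the $3$-minors fail to define the second
secant variety even as a set (Remark \ref{rem:arrow}).

We prove that minors do suffice, for every $r$, in two settings. One is the
change-point model of an arbitrary ladder determinantal table. The other is
the model of an arbitrary poset ideal in a complete table. In both, the
minors form a Gr\"obner basis and the quotient ring is normal and
Cohen--Macaulay. We do not settle the case where the table is incomplete
and the poset ideal is not rectangular.

The starting point is that a complete table can be cut along the boundary
of the poset ideal and reassembled as an infinite periodic ladder. We call
such a shape a {\it cylindric ladder}, after the cylindric shapes of
\cite{GKr}. In a general cylindric ladder the same variable may occur many
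times in one minor, as in a Hankel matrix. Our main theorem treats the
ideals of minors of all cylindric ladders. It identifies them with secant
ideals, gives Gr\"obner bases of their symbolic powers, and shows that the
quotient rings are strongly $F$-regular over perfect fields of every
positive characteristic.

Several special cases have been studied separately. Ordinary ladder
determinantal rings are domains (\cite{Nar}), are Cohen--Macaulay
(\cite{HT}) and normal (\cite{Co95}), and have rational singularities
(\cite{CH}). Gr\"obner bases and symbolic powers for Hankel matrices are
due to Conca (\cite{Co98}). In \cite{CMSV}, Hankel determinantal rings are
shown to have rational singularities in characteristic zero and to be
$F$-pure in positive characteristic, and their $F$-regularity is left open;
see also \cite{Sec}. The secant varieties of the Segre product
$\PP^{m-1}\times\PP^{n-1}\times\PP^1$ are treated in \cite{CDS} and
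\cite{FK}. For a complete table with a rectangular subtable, our minors
generate a bipartite determinantal ideal, whose Gr\"obner basis is given in
\cite{IL}.

Schubert varieties are also closely related. For a complete table, our
rank conditions can be read as those of a positroid variety in an affine
chart, so that primeness, normality and the Cohen--Macaulay property in
this case can also be deduced from \cite{KLS}. Related results on affine
Kazhdan--Lusztig ideals, Kac--Moody Richardson varieties and splitting loci
of vector bundles are in \cite{EH}, \cite{KS} and \cite{LLV}. Our proof for
cylindric ladders uses none of these theories.

We borrow the following ideas. The Gr\"obner basis arguments follow
\cite{SS} and \cite{Sul}. The induction which removes one corner at a time
is that of \cite{Gor} and \cite{GMN}, and its use for normality follows
\cite{Kn08}. The Frobenius splitting is of the type introduced in
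\cite{Kn09}, and we test compatibility by orders of vanishing as in
\cite{CMSV}. Passing from a compatibly split boundary to $F$-regularity is
a known device; compare \cite{KS}. The step which makes it applicable here
is Lemma \ref{lem:divisors}.

Section 2 introduces the mixture models and cylindric ladders. Section 3
states the main theorem and applies it to change-point models. An example
is worked out in Section 4, and Section 5 describes what remains open. The
algebraic proofs are in the Appendices.

\section{Preliminaries}
\subsection{Mixtures of two-way change-point models}
Let $S\subset\{1,\ldots,m\}\times\{1,\ldots,n\}$ be the set of cells of a
table which are not structural zeros. The table is {\it complete} if $S$
is the whole product. For a subtable $B\subset S$ with indicator function
$\one_B$, consider the distributions on $S$ of the form
$p_{ij}=x_iy_jq^{\one_B(i,j)}$. A mixture of $r$ of them is a sum of $r$
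arrays of this form. Accordingly, for a field $K$ we put
$K[S]=K[z_{ij}:(i,j)\in S]$ and let $P_r(S,B)$ be the kernel of the
homomorphism
\[
 z_{ij}\longmapsto\sum_{k=1}^r x_{ik}\,y_{jk}\,q_k^{\one_B(i,j)},
\]
where the $x_{ik},y_{jk},q_k$ are variables. Thus $P_1(S,B)$ is the toric
ideal of the model, and $P_r(S,B)$ is the prime ideal of its $r$th secant
variety.

\begin{Definition}
The set $S$ is a {\it ladder determinantal table} if
$S=\{(i,j):\ell_i\le j\le u_i\}$, where $\ell_i\le u_i$ and both sequences
are weakly increasing. A subtable $B$ is a {\it poset ideal} if it is
closed downwards in $S$ for the componentwise order. The {\it two-way
change-point model} with change point $(i^*,j^*)\in S$ is given by
\begin{equation}\label{eq:B}
 B=\{(i,j)\in S: i\le i^*,\ j\le j^*\}.
\end{equation}
\end{Definition}

The inseparability condition of \cite{AH} will not be needed.

\begin{Definition}
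A {\it submatrix} of $S$ is a product set $A\times C\subset S$. It is
{\it balanced} if $\one_B$ is constant on each of its rows, or is constant
on each of its columns. A {\it balanced minor} is the determinant of
$(z_{ij})$ on a balanced square submatrix.
\end{Definition}

On a balanced submatrix each of the $r$ summands has rank one. Hence the
balanced $(r+1)$-minors belong to $P_r(S,B)$. The balanced $2$-minors are
the basic moves of \cite{AH}.

\begin{Remark}\label{rem:arrow}
Let $S$ consist of the first two rows, the first two columns and the
diagonal of a $6\times6$ table, and let $B=\emptyset$. The bipartite graph
of $S$ has no chordless cycle of length at least $6$, so $P_1(S,B)$ is
generated by $2$-minors (\cite{OH99}). The only $3\times3$ submatrices are
$\{1,2,k\}\times\{1,2,k\}$ for $3\le k\le6$. Their determinants vanish on
the $20$-dimensional linear space $z_{11}=z_{12}=z_{21}=z_{22}=0$. The
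variety of $P_2(S,B)$ is irreducible, has dimension at most
$2(6+6-2)=20$, and is different from this linear space. So it is not the
zero set of the $3$-minors.
\end{Remark}

\subsection{Cylindric ladders}
We draw $\ZZ^2$ as a matrix and write $(i',j')\preceq(i,j)$ if $i'\ge i$
and $j'\le j$. If both inequalities are strict, then $(i',j')$ is
{\it strictly southwest} of $(i,j)$. An {\it antidiagonal} is a finite
sequence of cells, each strictly southwest of the next.

\begin{Definition}
A set $\Lambda\subset\ZZ^2$ is a {\it ladder} if $a\preceq b\preceq c$ and
$a,c\in\Lambda$ imply $b\in\Lambda$. Let $\tau=(m,n)$ with $m,n\ge1$. A
ladder is {\it cylindric} with period $\tau$ if $\Lambda+\tau=\Lambda$ and
$\Lambda$ has finitely many orbits under translation by $\tau$.
\end{Definition}

For a cylindric ladder, let $K[\Lambda]$ be the polynomial ring with one
variable $z_c=z_{c+\tau}$ for each orbit. A {\it minor} of $\Lambda$ is the
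determinant of $(z_{ij})$ on a square submatrix
$A\times C\subset\Lambda$. Its {\it corner} is the northeast cell
$(\min A,\max C)$. We write $I_k(\Lambda)$ for the ideal generated by the
$k$-minors, and put
\[
 R_r(\Lambda)=K[\Lambda]/I_{r+1}(\Lambda).
\]
By the definition of a ladder, every antidiagonal in $\Lambda$ is the
antidiagonal of a minor of $\Lambda$.

The function $\eta(i,j)=mj-ni$ is constant on orbits and strictly
increasing for $\preceq$. Fix a lexicographic order $<$ on $K[\Lambda]$
with $z_a<z_b$ whenever $\eta(a)<\eta(b)$. The variable at the corner of a
minor is larger than all its other entries. By induction on the size, the
initial monomial of a minor is therefore the product along its
antidiagonal. This monomial is squarefree and has coefficient $\pm1$.

Extend the variables $x_{ik}$ $(1\le i\le m)$ and $y_{jk}$ $(1\le j\le n)$
to all integers $i,j$ by $x_{i+m,k}=q_k^{-1}x_{ik}$ and
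$y_{j+n,k}=q_ky_{jk}$. Then
\[
 \pi_r(z_{ij})=\sum_{k=1}^r x_{ik}y_{jk}
\]
defines a homomorphism on $K[\Lambda]$. Its kernel is the ideal of the
$r$th secant variety of the toric variety given by $\pi_1$.

\begin{Example}\label{ex:finite}
A finite ladder, such as a ladder determinantal table, can be regarded as
a cylindric ladder. One takes the union of its translates by the multiples
of $(M,M)$ with $M$ large. This changes neither the variables nor the
minors, and the order $<$ then compares the variables by $j-i$.
\end{Example}

\begin{Example}\label{ex:hankel}
Let $\Lambda$ consist of the cells $(i+am,j+bn)$ with $1\le i\le m$,
$1\le j\le n$ and $0\le b-a\le d$. The variables form $d+1$ generic
$m\times n$ matrices $Z_0,\ldots,Z_d$. Up to the order of the rows, the
maximal submatrices are the block Hankel matrices
\[
 H_e=(Z_{a+b})_{0\le a\le e,\ 0\le b\le d-e}\qquad(0\le e\le d).
\]
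The map $\pi_1$ parametrizes $\PP^{m-1}\times\PP^{n-1}\times\PP^1$
embedded by $\mathcal{O}(1,1,d)$. If $m=n=1$, all the $H_e$ with more than
$r$ rows and more than $r$ columns have the same ideal of $(r+1)$-minors
(see \cite{Co98}). So in this case the rings $R_r(\Lambda)$ are the Hankel
determinantal rings.
\end{Example}

\begin{Lemma}\label{lem:unroll}
Let $S$ be complete and $B$ a poset ideal. There are a cylindric ladder
$\Lambda$ and an identification $K[\Lambda]=K[S]$ under which
$\Ker\pi_r=P_r(S,B)$ and the minors of $\Lambda$ are, up to sign, the
balanced minors.
\end{Lemma}

\begin{proof}
Number the rows in reverse order, so that row $i$ of $B$ is
$\{1,\ldots,\mu_i\}$ with $0\le\mu_1\le\cdots\le\mu_m\le n$. Put
$\mu_{i+m}=\mu_i+n$. The sequence $(\mu_i)_{i\in\ZZ}$ is weakly
increasing, so $\Lambda=\{(i,j):\mu_i<j\le\mu_i+n\}$ is a cylindric
ladder. Its cells are the points $(i+am,j+bn)$ with $(i,j)\in S$ and
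$b-a=\one_B(i,j)$. This identifies the variables and the two
homomorphisms.

Since $a$ and $b$ determine each other for given $(i,j)$, every submatrix
of $\Lambda$ projects bijectively onto a submatrix of $S$. A submatrix of
$S$ arises in this way if and only if $\one_B(i,j)=b_j-a_i$ on it for some
integers $a_i,b_j$. As $\one_B$ takes only the values $0$ and $1$, one of
the families $(a_i)$, $(b_j)$ must be constant. So the condition says that
the submatrix is balanced.
\end{proof}

\section{Ideals of mixtures of two-way change-point models}
Recall that a finitely generated domain $R$ over a perfect field of
characteristic $p>0$ is {\it strongly $F$-regular} if for every nonzero
$g\in R$ there are $e\ge1$ and an additive map $\psi\colon R\to R$ with
\begin{equation}\label{eq:psi}
 \psi(a^{p^e}b)=a\,\psi(b)\quad(a,b\in R),\qquad \psi(g)=1.
\end{equation}
For a prime ideal $I$ of a ring $A$, the $\nu$th {\it symbolic power} is
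$I^{(\nu)}=I^\nu A_I\cap A$.

\begin{Theorem}\label{thm:main}
Let $\Lambda$ be a cylindric ladder, $K$ a field and $r\ge1$.
\begin{enumerate}
\item[(a)] The $(r+1)$-minors of $\Lambda$ form a Gr\"obner basis of
$\Ker\pi_r$ with respect to $<$.
\item[(b)] The ring $R_r(\Lambda)$ is a normal Cohen--Macaulay domain.
\item[(c)] If $K$ is perfect of positive characteristic, then
$R_r(\Lambda)$ is strongly $F$-regular. If $K$ has characteristic zero,
then $R_r(\Lambda)$ has rational singularities.
\item[(d)] For $\nu\ge1$, the products of minors of sizes
$k_1,\ldots,k_l>r$ with $\sum_i(k_i-r)\ge\nu$ form a Gr\"obner basis of
$I_{r+1}(\Lambda)^{(\nu)}$.
\end{enumerate}
\end{Theorem}

We prove this in Appendix \ref{app:main}. Applied to Example
\ref{ex:hankel}, it gives the following.

\begin{Corollary}
For all $m,n,d,r\ge1$, the ideal of the $r$th secant variety of
$\PP^{m-1}\times\PP^{n-1}\times\PP^1$ embedded by $\mathcal{O}(1,1,d)$ is
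generated by the $(r+1)$-minors of $H_0,\ldots,H_d$. Its homogeneous
coordinate ring has the properties (b) and (c). In particular, every
Hankel determinantal ring over a perfect field of positive characteristic
is strongly $F$-regular.
\end{Corollary}

We now return to the statistical models.

\begin{Theorem}\label{thm:mixture}
Let $K$ be a field and $r\ge1$. Suppose that
\begin{enumerate}
\item[(i)] $S$ is a ladder determinantal table and $B$ is given by
\eqref{eq:B}, or
\item[(ii)] $S$ is complete and $B$ is any poset ideal.
\end{enumerate}
Then the balanced $(r+1)$-minors form a Gr\"obner basis of $P_r(S,B)$ for
a suitable lexicographic order, and $K[S]/P_r(S,B)$ is a normal
Cohen--Macaulay domain. In case (ii), the conclusions of Theorem
\ref{thm:main}(c) and (d) hold as well, with balanced minors in (d).
\end{Theorem}

For case (i) we need the following known fact.

\begin{Lemma}[A special case of Theorem B of \cite{KM}]\label{lem:KM}
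In a generic matrix, the $(r+1)$-minors of the first $i^*$ rows together
with those of the first $j^*$ columns form a Gr\"obner basis for any term
order which selects the antidiagonal of every minor.
\end{Lemma}

When both families are nonempty, they are the essential minors of the
Schubert determinantal ideal of the partial permutation with entries
$(k,k)$ for $k\le r$ and $(i^*+k,j^*+k)$ for $k\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
Case (ii) follows from Lemma \ref{lem:unroll} and Theorem \ref{thm:main}.
In case (i) we use the order of Example \ref{ex:finite} on the
$m\times n$ matrix.

Suppose first that $S$ is complete. By case (ii), the balanced
$(r+1)$-minors generate $P_r(S,B)$. A submatrix is balanced exactly when it
lies in one of the four halves
\[
 \text{top }(i\le i^*),\quad \text{bottom }(i>i^*),\quad
 \text{left }(j\le j^*),\quad \text{right }(j>j^*).
\]
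By Buchberger's criterion it is enough to show that the minors of any two
halves together form a Gr\"obner basis. Each half is a ladder, so Theorem
\ref{thm:main}(a) applies to it, and opposite halves have no common
variable. The union of the top and right halves is a ladder whose
submatrices are those of the two halves, so Theorem \ref{thm:main}(a)
applies again. The same is true for the bottom and left halves. The top
and left halves are covered by Lemma \ref{lem:KM}, and so are the bottom
and right halves after a rotation by $180$ degrees.

For general $S$, the ideal $P_r(S,B)$ is the intersection of $K[S]$ with
the ideal of the complete table. Hence the initial monomial of a nonzero
element of $P_r(S,B)$ is divisible by the antidiagonal of a balanced
$(r+1)$-minor of the complete table. This antidiagonal lies in the ladder
$S$, and so the whole minor does. This proves the assertion on Gr\"obner
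bases. Normality and the Cohen--Macaulay property are proved in Appendix
\ref{app:ladder}.
\end{proof}

\section{Example}
Consider the complete $5\times5$ table with $B=\{(i,j):i+j\le6\}$. The
cylindric ladder of Lemma \ref{lem:unroll} is shown below. Each position
is labelled by its cell in the original table, and the cells of $B$ are in
bold face.
\[
\begin{array}{ccccccccccc}
52&53&54&55&\mathbf{51}\\
&43&44&45&\mathbf{41}&\mathbf{42}\\
&&34&35&\mathbf{31}&\mathbf{32}&\mathbf{33}\\
&&&25&\mathbf{21}&\mathbf{22}&\mathbf{23}&\mathbf{24}\\
&&&&\mathbf{11}&\mathbf{12}&\mathbf{13}&\mathbf{14}&\mathbf{15}\\
&&&&&52&53&54&55&\mathbf{51}\\
&&&&&&43&44&45&\mathbf{41}&\mathbf{42}
\end{array}
\]
Its $2$-minors are the basic moves. Up to translation it has five
$3$-minors. Writing $[\text{rows}\,|\,\text{columns}]$ in the original
table, they are
\[
 [345|145],\quad[234|125],\quad[123|123],\quad[125|234],\quad[145|345].
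\]
By Theorem \ref{thm:mixture}, these cubics generate $P_2(S,B)$. Their
initial monomials are pairwise coprime, so the variety of the two-class
mixture is a complete intersection of codimension $5$ and degree $243$.
There is no $4$-minor, and hence $P_3(S,B)=0$.

\section{Discussion}
Two questions remain. The first concerns a poset ideal which is not
rectangular inside an incomplete ladder determinantal table. For $r=1$
this case is covered by \cite{AH}. For $r\ge2$ we do not know whether the
balanced minors generate $P_r(S,B)$. The construction of Lemma
\ref{lem:unroll} then gives a periodic ladder with branches attached, to
which our arguments do not apply.

The second is whether the rings in case (i) of Theorem \ref{thm:mixture}
are always strongly $F$-regular. Our Frobenius splitting uses the minors
along the lines $i+j=s$, and those which surround the change point are not
balanced.

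\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For the induction we let the size of the minors vary. A periodic function
$\kappa\colon\Lambda\to\{0,1,2,\ldots\}$ is {\it admissible} if
\begin{equation}\label{eq:adm}
 \kappa(i',j')=\min\{\kappa(i,j'),\kappa(i',j)\}
 \quad\text{whenever }(i',j')\preceq(i,j)\text{ in }\Lambda.
\end{equation}
Taking $i=i'$ or $j=j'$ shows that $\kappa$ is weakly increasing for
$\preceq$. Let $\mathcal{G}(\Lambda,\kappa)$ be the set of minors whose
size exceeds the value of $\kappa$ at their corner, and let
$I(\Lambda,\kappa)$ be the ideal they generate. Put
\[
 \pi_\kappa(z_{ij})=\sum_{k=1}^{\kappa(i,j)}x_{ik}y_{jk}.
\]
The constant function $r$ gives $I_{r+1}(\Lambda)$ and $\pi_r$.

\subsection{Gr\"obner bases}
The {\it support} of a monomial $w$ is the periodic set of all cells $c$
such that $z_c$ divides $w$. We call $w$ {\it sorted} if its support
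contains no antidiagonal of length $2$.

\begin{Lemma}\label{lem:sorted}
If $v,w$ are monomials, $w$ is sorted and $\pi_1(v)=\pi_1(w)$, then
$w\le v$.
\end{Lemma}

\begin{proof}
If $v$ is not sorted, a $2$-minor replaces it by a smaller monomial with
the same image. So it is enough to show that a sorted monomial $w$ of
degree $d\ge1$ is determined by its image.

The support of $w$, with multiplicities, can be listed as
$(i_a,j_a)_{a\in\ZZ}$ with both coordinates weakly increasing and
$(i_{a+d},j_{a+d})=(i_a,j_a)+\tau$. Choose the indices so that
$i_0\le0<i_1$. We have $\pi_1(w)=\prod_{a=1}^d x_{i_a,1}y_{j_a,1}$. The
exponents of $x_{11},\ldots,x_{m1}$ determine the sequence $(i_a)$. Those
of $y_{11},\ldots,y_{n1}$ determine $(j_a)$ up to a shift of the index. A
shift by $e$ multiplies the image by $q_1^e$, so the shift is also
determined.
\end{proof}

\begin{Proposition}\label{prop:GB}
For admissible $\kappa$, the set $\mathcal{G}(\Lambda,\kappa)$ is a
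Gr\"obner basis of $\Ker\pi_\kappa$. In particular
$I(\Lambda,\kappa)=\Ker\pi_\kappa$ is prime.
\end{Proposition}

\begin{proof}
Consider a submatrix with corner $c$. By \eqref{eq:adm}, its cells with
$\kappa\ge k$ form a product set, which is empty if $k>\kappa(c)$. So its
image under $\pi_\kappa$ has rank at most $\kappa(c)$. Hence
$\mathcal{G}(\Lambda,\kappa)\subset\Ker\pi_\kappa$.

Suppose that $0\ne g\in\Ker\pi_\kappa$ and that $w=\ini(g)$ is divisible by
no initial monomial of $\mathcal{G}(\Lambda,\kappa)$. For $c$ in the
support of $w$, let $\lambda(c)$ be the largest length of an antidiagonal
in the support with northeast end $c$. Then $\lambda$ is periodic and
$1\le\lambda(c)\le\kappa(c)$. Write $w=w_1w_2\cdots$, where $w_k$ collects
the variables with $\lambda=k$. The $w_k$ are sorted and pairwise coprime,
and $\kappa\ge k$ on the support of $w_k$.

Let $\pi^{(k)}(z_{ij})=x_{ik}y_{jk}$. For a monomial $v$, the polynomial
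$\pi_\kappa(v)$ is the sum, with multinomial coefficients, of the monomials
$\prod_k\pi^{(k)}(v_k)$ over the factorizations $v=v_1v_2\cdots$ with
$\kappa\ge k$ on the support of $v_k$. If such a monomial equals
$W=\prod_k\pi^{(k)}(w_k)$, then $v_k\ge w_k$ for all $k$ by Lemma
\ref{lem:sorted}. For $v\le w$ this forces $v_k=w_k$ for all $k$. The
coefficient of this factorization is $1$, because the $w_k$ are coprime.
Thus $W$ occurs in $\pi_\kappa(g)$, a contradiction.
\end{proof}

Every antidiagonal of length greater than $r$ contains one of length $r+1$.
So the case $\kappa=r$ proves (a).

\subsection{Normality and the Cohen--Macaulay property}
\begin{Lemma}\label{lem:peel}
Let $A$ be a polynomial ring over $K$ and $\pp$ a homogeneous ideal. Let
$a_\mu t+b_\mu\in A[t]$ be homogeneous, with $a_\mu,b_\mu\in A$, and put
$\qq=\pp+(a_\mu)_\mu$. Suppose that
\begin{itemize}
\item $D=A/\pp$ and $A/\qq$ are normal Cohen--Macaulay domains and
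$\qq\ne\pp$;
\item there is $\theta$ in the fraction field of $D$ with $\theta\notin D$
and $a_\mu\theta+b_\mu=0$ for all $\mu$.
\end{itemize}
Then $R=D[t]/(a_\mu t+b_\mu)_\mu$ is a normal Cohen--Macaulay domain.
\end{Lemma}

\begin{proof}
Let $Q=\qq/\pp$ and $d=\dim D$. We have $\theta Q\subset D$. Since $D$ is
normal, $\theta$ has a pole at some prime of height one, and such a prime
must contain $Q$. Therefore $Q$ has height one and $\theta$ has a simple
pole at $Q$. In particular $\theta Q\not\subset Q$.

As $D/Q$ is Cohen--Macaulay of dimension $d-1$, the graded module $Q$ has
depth $d$. The ideal defining $R$ is $(t-\theta)Q[t]\cong Q[t]$, which has
depth $d+1$. Hence $R$ has depth at least $d$, and it is Cohen--Macaulay of
dimension $d$. So its associated primes have height one in $D[t]$. None of
them contains $Q$, for it would equal $Q[t]$, whereas
$\theta Q\not\subset Q$. Outside $V(Q)$ the map $\Spec R\to\Spec D$ is an
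isomorphism. It follows that $R$ is the domain $D[\theta]$.

By Serre's criterion it remains to show that $R_P$ is regular for every
prime $P$ of height one. This is clear if $Q\not\subset P$. Otherwise $P$
is minimal over $QR$. Since $R/QR=(D/(Q+\theta Q))[t]$, we have
$R/P=(D/\zz)[t]$ for a prime $\zz\supset Q$ with $\dim D/\zz=d-2$.

Put $u=1/\theta$ and $R^*=D[u]\subset D_Q$. Then $Q\subset uR^*$ and
$uR^*\cap D\subset QD_Q\cap D=Q$, so $R^*/uR^*=D/Q$. The localization of
$D/Q$ at $\zz$ is a discrete valuation ring. Hence $R^*$ is regular at the
prime $(\zz,u)$. Since $\theta\notin P$, the ring $R_P$ is the localization
of $R^*$ at the kernel of $R^*\to(D/\zz)[t^{-1}]$. This kernel is contained
in $(\zz,u)$, so $R_P$ is regular.
\end{proof}

Let $c=(i_0,j_0)$ be a cell of $\Lambda$ which is maximal for $\preceq$.
Removing its orbit leaves a cylindric ladder $\Lambda'$. If
$\kappa(c)\ge1$, define $\kappa^c$ on $\Lambda'$ to be
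$\min\{\kappa,\kappa(c)-1\}$ on the cells strictly southwest of a translate
of $c$, and $\kappa$ elsewhere.

This function is admissible. Indeed, let $(i',j')\preceq(i,j)$ in
$\Lambda'$. By maximality of $c$ we have $i>i_0$ or $j<j_0$. So $(i',j')$
is strictly southwest of $c$ if and only if $(i,j')$ or $(i',j)$ is. Thus
the function which equals $\kappa(c)-1$ strictly southwest of $c$, and
$\infty$ elsewhere, satisfies \eqref{eq:adm} on $\Lambda'$. The same holds
for each translate of $c$, and \eqref{eq:adm} is preserved by minima.

\begin{Lemma}\label{lem:cases}
Put $t=z_c$, $I=I(\Lambda,\kappa)$ and
$\pp=I(\Lambda',\kappa)\subset K[\Lambda']$. One of the following holds.
\begin{enumerate}
\item[(1)] $I$ is generated by $\pp$ and $t$.
\item[(2)] $I$ is generated by $\pp$.
\item[(3)] $\kappa(c)\ge1$, and $I$ is generated by $\pp$ and minors
$a_\mu t+b_\mu$, where $a_\mu,b_\mu\in K[\Lambda']$ and
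$\pp+(a_\mu)_\mu=I(\Lambda',\kappa^c)\ne\pp$. The class $\theta$ of $t$
modulo $I$ lies in the fraction field of $K[\Lambda']/\pp$, but not in
this ring.
\end{enumerate}
\end{Lemma}

\begin{proof}
By Proposition \ref{prop:GB}, $I\cap K[\Lambda']=\pp$. If $\kappa(c)=0$,
then $\pi_\kappa(t)=0$ and (1) holds. Let $\kappa(c)\ge1$. By maximality,
$t$ can occur in a minor only at the corner. The generators involving $t$
are therefore of the form $a_\mu t+b_\mu$, where $\pm a_\mu$ runs through
the minors of size at least $\kappa(c)$ strictly southwest of $c$. This
gives $\pp+(a_\mu)_\mu=I(\Lambda',\kappa^c)$.

If all $a_\mu$ lie in $\pp$, then all $b_\mu$ lie in
$I\cap K[\Lambda']=\pp$, and (2) holds. Otherwise $\theta=-b_\mu/a_\mu$ for
some $\mu$. The linear forms in $I$ are spanned by the variables with
$\kappa=0$. So $t$ is not congruent to a linear form of $K[\Lambda']$, and
(3) holds.
\end{proof}

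By induction on the number of variables, Lemmas \ref{lem:peel} and
\ref{lem:cases} show that $K[\Lambda]/I(\Lambda,\kappa)$ is a normal
Cohen--Macaulay domain for every admissible $\kappa$. This proves (b).

\subsection{$F$-regularity}
Let $K$ be perfect of characteristic $p>0$. Put $A=K[\Lambda]$,
$I=I_{r+1}(\Lambda)$, $R=A/I$ and $N=m+n$. The cells of $\Lambda$ with
$i+j=s$ form {\it level} $s$. They are consecutive on this line, so they
are the antidiagonal of a square submatrix $M_s$, say of size $n_s\ge0$. As
matrices of variables, $M_{s+N}=M_s$. Put
\[
 f=\prod_{s=1}^N\det M_s,\qquad h=\sum_{s=1}^N\max\{n_s-r,0\}.
\]
Call a square submatrix {\it solid} if its rows are consecutive and its
columns are consecutive. Let $g$ be the product of the solid $r$-minors,
one from each orbit. Since $I$ is prime and contains no nonzero form of
degree $r$, we have $g\notin I$.

\begin{Lemma}\label{lem:regular}
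We have $\height I\le h$, and $R_g$ is regular.
\end{Lemma}

\begin{proof}
If $c$ is the corner of an $(r+1)$-minor, then $c+(r,-r)\in\Lambda$. There
are exactly $h$ orbits of cells with the latter property, and they are the
corners of the solid $(r+1)$-minors. By (a), these $h$ variables generate
an ideal containing $\ini(I)$, so $\height I\le h$. Consider the Jacobian
matrix of the $h$ solid $(r+1)$-minors with respect to these variables,
arranged according to $<$. It is triangular, and its diagonal entries are
solid $r$-minors up to sign. The Jacobian criterion completes the proof.
\end{proof}

Let $\Tr\colon A\to A$ be the additive map which sends
$\lambda\prod z_c^{a_c}$ to $\lambda^{1/p}\prod z_c^{(a_c+1)/p-1}$ if $p$
divides every $a_c+1$, and to $0$ otherwise. Put
$\varphi(a)=\Tr(f^{p-1}a)$. Then $\varphi(a^pb)=a\varphi(b)$, so $\varphi$
extends to all localizations. The polynomial $f$ is homogeneous and its
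initial term is, up to sign, the product of all the variables. Hence
$\varphi(1)=1$, that is, $\varphi$ is a Frobenius splitting.

An ideal $J$ is {\it compatible} if $\varphi(J)\subset J$. Sums of
compatible ideals are compatible, and so are the minimal primes of a
compatible ideal (\cite[Section 1.2]{BK}). For a prime $P$ of $A$, the rank
or corank of a matrix {\it at $P$} is taken over the residue field of
$A_P$. Row reduction over $A_P$ shows that
\begin{equation}\label{eq:corank}
 \det M\in P^kA_P\quad\text{if the square matrix $M$ has corank $k$ at }P.
\end{equation}

\begin{Lemma}\label{lem:criterion}
If $\sum_{s=1}^N\corank M_s\ge\height P$ at a prime $P$, then $P$ is
compatible.
\end{Lemma}

\begin{proof}
Let $k=\height P$. By \eqref{eq:corank}, $f\in P^kA_P$. The ideal $PA_P$
has $k$ generators, so $f^{p-1}P\subset P^{k(p-1)+1}A_P$ lies in the ideal
generated by their $p$th powers. Hence $\varphi(P)\subset PA_P\cap A=P$.
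\end{proof}

At every prime containing $I$, all submatrices of $\Lambda$ have rank at
most $r$, so the sum of the coranks is at least $h$. In particular $I$ is
compatible, and $\varphi$ induces a splitting of $R$.

\begin{Lemma}\label{lem:divisors}
Let $P\supset I$ be a prime with $\height(P/I)=1$ and $g\in P$. Then $P$ is
compatible.
\end{Lemma}

\begin{proof}
If some $M_s$ has rank less than $\min\{r,n_s\}$ at $P$, then the sum of
the coranks is at least $h+1\ge\height P$, and Lemma \ref{lem:criterion}
applies. So we assume that every $M_s$ with $n_s\ge r$ has rank $r$ at $P$.

Some solid $r\times r$ submatrix is singular at $P$. It lies in $M_s$,
where $s$ is the level of its antidiagonal. In a matrix of rank $r$, any
$r$ independent rows and $r$ independent columns meet in a nonsingular
submatrix. Hence, by symmetry, we may assume that a set $X$ of $r$
consecutive rows of $M_s$ is dependent at $P$.

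Let $T$ be the largest submatrix of $\Lambda$ with row set $X$, and let $b$
be its number of columns. The solid $r\times r$ submatrices of $T$ lie on a
set $\Sigma$ of $b-r+1$ consecutive levels. For $s\in\Sigma$, the rows of
$M_s$ include $X$, and so the columns of $M_s$ are columns of $T$. Every
column of $T$ occurs in one of these $M_s$.

We first show that the rows of $T$ are dependent at $P$. For $s\in\Sigma$
let $W_s$ be the space of linear relations at $P$ among the rows $X$ of
$M_s$. Suppose that $s,s+1\in\Sigma$. The points of $\ZZ^2$ with
$i+j\in\{s,s+1\}$ are totally ordered by $\preceq$. The smallest and the
largest of those in $\Lambda$ span a submatrix $M$ of $\Lambda$ which
contains $M_s$ and $M_{s+1}$. All three have rank $r$ at $P$. Thus the
columns of $M$ which meet $M_s$ span the column space of $M$, and $W_s$ is
the space of relations among the rows $X$ of $M$. The same holds for
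$W_{s+1}$. So all the $W_s$ coincide. One of them is nonzero, and it gives
a relation among the rows of $T$.

It follows that $P$ contains a minimal prime $P_0$ of the ideal of
$r$-minors of $T$. By the classical bound for ideals of maximal minors,
$\height P_0\le b-r+1$. At $P_0$, choose a nonzero relation among the rows
of $T$. It gives a relation among the rows of $M_s$ for each $s\in\Sigma$.
If several levels in $\Sigma$ are congruent modulo $N$, we obtain several
relations for the same matrix. They are different shifts of one nonzero
vector, so they are linearly independent. Therefore
\[
 \sum_{s=1}^N\corank M_s\ge|\Sigma|=b-r+1\quad\text{at }P_0,
\]
and $P_0$ is compatible by Lemma \ref{lem:criterion}.

Finally $P_0\not\subset I$, because $P_0$ contains a nonzero form of degree
$r$. Hence $P$ is a minimal prime of the compatible ideal $I+P_0$.
\end{proof}

We can now prove (c). Choose $e\ge1$ such that $p^e$ exceeds the order of
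vanishing of $g$ at every prime of height one of the normal ring $R$. For
$a\in R$, define $\psi(a)=\varphi^e(a/g)$ in the fraction field. Let $P$ be
a prime of $R$ of height one. If $g\notin P$, then $\psi(a)\in R_P$. If
$g\in P$ and $\varpi$ generates $PR_P$, then Lemma \ref{lem:divisors} gives
\[
 \varpi\,\psi(a)=\varphi^e(\varpi^{p^e}a/g)\in\varphi^e(PR_P)\subset PR_P,
\]
and again $\psi(a)\in R_P$. By normality $\psi(R)\subset R$, and $\psi$
satisfies \eqref{eq:psi}. By \cite[Theorem 3.3]{HH}, the existence of such
a map for a single $g\neq0$ with $R_g$ regular implies that $R$ is strongly
$F$-regular.

The ring $R_r(\Lambda)$ is defined over $\ZZ$, where it is free on the
standard monomials by (a). All its reductions modulo primes are strongly
$F$-regular, hence $F$-rational. By Smith's theorem (\cite{Smi}), this
implies that it has rational singularities in characteristic zero.

\subsection{Symbolic powers}
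Let $K$ be arbitrary and $I=I_{r+1}(\Lambda)$. By \eqref{eq:corank}, the
products in (d) belong to $I^{(\nu)}$. Conversely, let $0\ne G\in I^{(\nu)}$
have initial monomial $w$. Form a poset whose elements are the variables of
$w$, each repeated according to its exponent. A copy of $z_c$ is below a
copy of $z_{c'}$ if a translate of $c$ is strictly southwest of $c'$. The
chains of this poset lift to antidiagonals.

Take a largest subset with no chain of $r+1$ elements. It contains all or
none of the copies of each variable. So it gives a factorization $w=w'w''$
into coprime monomials, where $w'\notin\ini(I)$ is the product over the
subset. The Hasse derivative of $G$ with respect to $w''$ has initial
monomial $w'$, and therefore is not in $I$. Differential operators of order
less than $\nu$ map $I^{(\nu)}$ into $I$. Hence $\deg w''\ge\nu$.

By the Greene--Kleitman theorem (\cite{GK}), the size of a largest subset
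with no chain of $r+1$ elements equals $\sum_i\min\{|C_i|,r\}$ for some
partition of the poset into chains $C_i$. The chains with $|C_i|>r$ then
satisfy $\sum_i(|C_i|-r)=\deg w''\ge\nu$. The initial monomial of the
product of their minors divides $w$. This proves (d). \qed

\section{Completion of the proof of Theorem \ref{thm:mixture}}
\label{app:ladder}
We show that the ring in case (i) is normal and Cohen--Macaulay. These
properties descend along field extensions, so we take $K$ algebraically
closed.

The change point divides $S$ into four parts: $S_{11}$ (top left),
$S_{12}$ (top right), $S_{21}$ (bottom left) and $S_{22}$ (bottom right).
The sets $U_0=S\setminus S_{21}$ and $V=S\setminus S_{12}$ are finite
ladders. By what was proved in Section 3,
\[
 P_r(S,B)=I_{r+1}(U_0)+I_{r+1}(V).
\]
We remove the cells of $S_{12}$ one at a time. Let $U$ be a ladder with
$S_{11}\cup S_{22}\subset U\subset U_0$. Call an admissible function
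$\kappa$ on $U$ {\it adapted} if there are integers
$\alpha_i,\beta_j\in[0,r]$ such that
\begin{gather*}
 \alpha_1\ge\cdots\ge\alpha_{i^*},\quad \alpha_i=r\ \ (i>i^*),\qquad
 \beta_{j^*+1}\le\cdots\le\beta_n,\quad \beta_j=r\ \ (j\le j^*),\\
 \kappa(i,j)=\min\{\alpha_i,\beta_j\}\quad\text{on }S_{11}\cup S_{22}.
\end{gather*}
Put $J(U,\kappa)=I(U,\kappa)+I_{r+1}(V)\subset K[U\cup V]$. The case
$U=U_0$, $\kappa=r$ of the next proposition is what we need.

\begin{Proposition}\label{prop:adapted}
If $\kappa$ is adapted, then $K[U\cup V]/J(U,\kappa)$ is a normal
Cohen--Macaulay domain.
\end{Proposition}

The induction starts from the following known result. It combines the
equations of Schubert varieties (\cite{Ful}), their normality and
Cohen--Macaulay property (\cite[Chapter 3]{BK}) and \cite[Lemma A.4]{KL};
see also \cite{WY}.

\begin{Lemma}\label{lem:KL}
Let $E^\bullet$ be a complete flag in a finite-dimensional vector space
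$E$. Let $\Omega$ be an orbit, in the flag variety, of a Borel subgroup
opposite to the stabilizer of $E^\bullet$, and let $F^0_\bullet\in\Omega$.
The subscheme of $\Omega$ defined by the minors which express
\[
 \rank(F_a\to E/E^b)\le\rank(F^0_a\to E/E^b)\quad\text{for all }a,b
\]
is integral, normal and Cohen--Macaulay.
\end{Lemma}

We translate this to the ladder $V$. For mixed ladder determinantal
varieties such a translation is due to Escobar, Fink, Rajchgot and Woo; see
\cite{Rob}.

Write row $i$ of $V$ as $\ell_i\le j\le u'_i$. Let $E$ have the basis
$e_1,\ldots,e_m,f_1,\ldots,f_n$. We shuffle these two sequences in two
ways. In the first order, $f_j$ precedes $e_i$ if and only if $j\le u'_i$.
In the second, $f_j$ precedes $e_i$ if and only if $j<\ell_i$. The pairs on
which the two orders disagree are exactly the cells of $V$.

For $z\in K^V$, let $F_\bullet(z)$ be the flag spanned by the vectors $e_i$
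and $f_j+\sum_{(i,j)\in V}z_{ij}e_i$, taken in the first order. This
identifies $K^V$ with an orbit of the group of matrices which are upper
triangular in the second order. Let $E^\bullet$ be spanned by the final
segments of the second order.

Suppose that an initial segment of the first order has $i_1$ vectors $e_i$
and $j_1$ vectors $f_j$, and that an initial segment of the second has $i_2$
and $j_2$ of them. After its unit pivots and its zero rows and columns are
removed, the matrix of the corresponding map $F_a\to E/E^b$ is the
submatrix
\[
 i_1<i\le i_2,\qquad j_2<j\le j_1
\]
of $z$. We call these submatrices of $V$ {\it boundary rectangles}. Every
submatrix of $V$ lies in a boundary rectangle with the same first and last
rows. It also lies in one with the same first and last columns.

For $z^0\in K^V$, let $\mathfrak{k}(z^0)$ be the ideal generated by those
minors of each boundary rectangle whose size exceeds the rank of $z^0$ on
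that rectangle. By Lemma \ref{lem:KL}, $K[V]/\mathfrak{k}(z^0)$ is a normal
Cohen--Macaulay domain.

\begin{proof}[Proof of Proposition \ref{prop:adapted}]
We use induction on $|U\cap S_{12}|$.

Suppose first that $U=S_{11}\cup S_{22}$. Then $J=J(U,\kappa)$ is generated
by the minors of $V$ whose size exceeds $\alpha_i$ for each of their rows
$i$, or exceeds $\beta_j$ for each of their columns $j$. Choose general row
vectors $\xi_i\in K^r$ supported on the first $\alpha_i$ coordinates,
general column vectors $\zeta_j\in K^r$ supported on the first $\beta_j$
coordinates, and a general $r\times r$ matrix $G$. Put
$z^0_{ij}=\xi_iG\zeta_j$. The rank of $z^0$ on a submatrix $X\times Y$ is
the smaller of the ranks of $(\xi_i)_{i\in X}$ and $(\zeta_j)_{j\in Y}$. By
K\"onig's theorem these ranks are
\[
 \min_{0\le k\le r}\bigl(k+|\{i\in X:\alpha_i>k\}|\bigr),\qquad
 \min_{0\le k\le r}\bigl(k+|\{j\in Y:\beta_j>k\}|\bigr).
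\]
A minor of $X\times Y$ of larger size thus has, for some $k$, at least
$k+1$ rows with $\alpha_i\le k$ or at least $k+1$ columns with
$\beta_j\le k$. Laplace expansion shows that it belongs to $J$. Hence
$\mathfrak{k}(z^0)\subset J$.

Conversely, the sets $\{i:\alpha_i\le k\}$ and $\{j:\beta_j\le k\}$ are
intervals. So each generator of $J$ lies in a boundary rectangle on which
the rank of $z^0$ is less than its size. Therefore $J=\mathfrak{k}(z^0)$,
and the assertion holds in this case.

For the induction step, we note that
\begin{equation}\label{eq:contract}
 J(U,\kappa)\cap K[U]=I(U,\kappa)
\end{equation}
for every adapted $\kappa$. Indeed, $\pi_\kappa$ extends to $K[U\cup V]$ by
sending $z_{ij}$ to $\sum_{k\le\min\{\alpha_i,\beta_j\}}x_{ik}y_{jk}$ for
$(i,j)\in V$. These are entries of a matrix of rank at most $r$, so the
extension kills $J(U,\kappa)$. Proposition \ref{prop:GB} now gives
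\eqref{eq:contract}.

Let $c=(i_0,j_0)$ be a maximal cell of $U\cap S_{12}$. It is maximal in
$U$. Put $U'=U\setminus\{c\}$. The restriction of $\kappa$ to $U'$ is
adapted. So is $\kappa^c$ if $\kappa(c)\ge1$: one replaces $\alpha_i$ for
$i_0<i\le i^*$, and $\beta_j$ for $j^*<j<j_0$, by their minima with
$\kappa(c)-1$. By induction, $J(U',\kappa)$ and $J(U',\kappa^c)$ define
normal Cohen--Macaulay domains. Let $D=K[U'\cup V]/J(U',\kappa)$, and apply
Lemma \ref{lem:cases} to $I(U,\kappa)$. In cases (1) and (2) our ring is
$D$ or $D[t]$.

In case (3), the ideal $J(U,\kappa)$ is generated by $J(U',\kappa)$ and the
$a_\mu t+b_\mu$, and
\[
 J(U',\kappa)+(a_\mu)_\mu=J(U',\kappa^c).
\]
By \eqref{eq:contract}, this ideal differs from $J(U',\kappa)$, and
$K[U']/I(U',\kappa)$ is a subring of $D$. Thus $\theta$ is a nonzero
element of the fraction field of $D$. Grade $D$ by $\ZZ^m\oplus\ZZ^n$
according to rows and columns. Then $\theta$ is homogeneous of the degree
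of the cell $c$. Since $c\notin U'\cup V$, the ring $D$ has no nonzero
element of this degree. So $\theta\notin D$, and Lemma \ref{lem:peel}
completes the induction.
\end{proof}

\end{document}
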